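# On the D-efficiency of saturated subsets selected in one or a few passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal F$ be a list of $n$ vectors spanning $\mathbb R^m$. Harman and Rosa proved that the greedy method of Galil and Kiefer, which scans $\mathcal F$ $m$ times, finds an $m$-element subset of $D$-efficiency at least $1/m$. We determine the best efficiency attainable with far fewer scans and with memory polynomial in $m$ and $\ln n$. If $\mathcal F$ is arbitrary but randomly ordered, a greedy polynomial-time method exceeds efficiency $1/4$ in a single scan. An exhaustive search among the vectors it retains reaches $1/e-\varepsilon$, and the constant $1/e$ cannot be improved by any subexponential number of scans. For integer vectors with $m$-bit entries in an arbitrary order, the best efficiency in $p\ge2$ scans is $(1+o(1))/\ln_{p-1}m$, where $\ln_j$ is the $j$ times iterated logarithm. No complexity assumption is used.

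## 1 Introduction

Let $\mathcal F$ be a list of regressors $f_1,\dots,f_n$ that span $\mathbb R^m$, with repetitions allowed. For $\mathcal S\subseteq\mathcal F$, let $\mathrm{vol}(\mathcal S)$ be the $|\mathcal S|$-dimensional volume of the parallelotope generated by $\mathcal S$, with $\mathrm{vol}(\emptyset)=1$. A subset of size $m$ is called saturated. Its $D$-criterion value and its efficiency are
$$\phi(\mathcal S)=\mathrm{vol}(\mathcal S)^{2/m},\qquad \mathrm{eff}(\mathcal S)=\phi(\mathcal S)/\phi(\mathcal S^*),$$
where $\mathcal S^*$ is a fixed saturated subset of maximum volume.

The Galil-Kiefer method (GKM) [7] repeatedly selects the regressor farthest from the span of those already selected. Harman and Rosa [9, Theorem 3] showed that its efficiency is at least $1/m$. It takes $O(nm^2)$ operations and $m$ passes through $\mathcal F$. With unrestricted access to $\mathcal F$, Nikolov [14] attains efficiency $1/e$ in polynomial time by rounding a $D$-optimal approximate design.

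In data subselection, $\mathcal F$ may be too large to store, and the main cost is then the number of passes. Woodruff and Yasuda [17] approximate the ellipsoid dual to the optimal design in $O(\varepsilon^{-1}\ln(n/m))$ passes. The known one-pass guarantees deteriorate with the dimension, the condition number, or the length of the entries [11, 12, 16]. For instance, the subset retained in [16], combined with Lemma 1 below, gives efficiency of order $1/(b+\ln m)$ for $b$-bit integers. For a random order, Mahabadi, Razenshteyn, Woodruff and Zhou [11] showed that the one-pass efficiency is bounded away from $1$. To our knowledge, it was not known whether it can be bounded away from $0$.

A *$p$-pass method* knows $n$, reads $\mathcal F$ $p$ times in the same order, and then outputs $m$ regressors. Its memory is what it carries from one regressor to the next. *Random order* means that an arbitrary list has been uniformly shuffled; this covers independent samples from any distribution. We call $\mathcal F$ *integral* if its entries are integers of absolute value at most $2^m$. Put $\ln_0m=m$ and $\ln_{j+1}m=\ln\ln_jm$.

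The aim of this paper is to establish the following values, for memory polynomial in $m$ and $\ln n$.

| Input | Passes | Best guaranteed efficiency | Theorems |
|---|---|---|---|
| random order | $1$, or any number up to $e^{o(m)}$ | $1/e+o(1)$ | 1, 3 |
| integral, arbitrary order | fixed $p\ge2$ | $(1+o(1))/\ln_{p-1}m$ | 2, 4 |
| integral, arbitrary order | $1$ | $O(m^{-1}\ln m)$ | 4 |

The method for the first row accepts arbitrary real regressors. Its polynomial-time version has efficiency arbitrarily close to $e^{-1-1/e}\approx0.2546$.

## 2 Greedy heuristics with few passes

A *combination* of a set $\mathcal K$ is a matrix $A=\sum_{f\in\mathcal K}w_fff'$ with $w_f\ge0$, and its *weight* is $\sum_fw_f$. A non-negative definite matrix $C$ *encloses* $f$ if $ff'\preceq C$. Equivalently, $f$ lies in the column space of $C$ and $f'C^+f\le1$. We write $\det^+$ for the product of the positive eigenvalues.

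### 2.1 The GKM in an adapted metric

A random order does not help the GKM itself. This is seen from a graded Hadamard example of a familiar type (cf. [4]).

**Example 1.** Let $h_1,\dots,h_m$ be the columns of a Hadamard matrix, let $0<\delta<1$, and let $D=\mathrm{diag}(\delta,\dots,\delta^m)$. Let $\mathcal F$ consist of the vectors $Dh_i$ and $(1-\delta^2)^{-1/2}De_i$. In every order, the GKM selects the second group, so its efficiency is at most $1/((1-\delta^2)m)$.

Our methods therefore use their passes to find a better inner product for the GKM. The following lemma is known; part (b) is the argument of Dvoretzky and Rogers [5] and gives the bound of [14].

**Lemma 1.** *Let $A$ be a combination of a set $\mathcal K$ that spans $\mathbb R^m$.*

*(a) If $A$ has weight at most $m$ and $C$ encloses $\mathcal K$, then $\det A\le\det C$. In particular, $\mathrm{vol}(\mathcal S)^2\le\det C$ for every saturated $\mathcal S\subseteq\mathcal K$.*

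*(b) If $A$ is non-singular and has weight at most $W$, then the GKM on $\mathcal K$ with the inner product $f'A^{-1}g$ returns $\mathcal S$ with $\mathrm{vol}(\mathcal S)^2\ge m!\,W^{-m}\det A$. Hence $\phi(\mathcal S)\ge\frac m{eW}\det^{1/m}A$.*

*Proof.* Part (a) follows from $\mathrm{tr}(C^{-1}A)\le m$ and the arithmetic-geometric mean inequality. For (b), change coordinates so that $A=I$. When $k$ dimensions remain, the weighted sum of the squared residuals is $k$, so the largest squared residual is at least $k/W$. Multiply over $k$ and use $m!\ge(m/e)^m$. ∎

### 2.2 The deferred Galil-Kiefer method (DGKM)

Fix $0<\varepsilon<1/3$ and put $W=(1+\varepsilon)m$. We maintain a set $\mathcal K$ and a combination $A$ of it. To *absorb* $f$ means to add $f$ to $\mathcal K$ and then, as long as some $g\in\mathcal K$ is not enclosed by $A$, to perform the update
$$A\leftarrow\frac{A+\varepsilon gg'}{1+\varepsilon/W}.\tag{1}$$
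This is a vertex-direction step of Wynn's type [18], and it keeps the weight at most $W$. Define
$$u=1+\frac8{\varepsilon^2}\Big(W+m\ln\frac{2W}\varepsilon\Big),\qquad U=\Big\lceil\frac{um(1+\ln n)}\varepsilon\Big\rceil,$$
$$\ell=\Big\lfloor\frac{\varepsilon n}{m(U+1)}\Big\rfloor,\qquad V=\frac{2m(U+1)}\varepsilon\ln\frac{U+1}\varepsilon .$$

**Deferred GKM**

1. Set $\mathcal K\leftarrow\emptyset$ and $A\leftarrow0$.
2. Read regressors and absorb each one that is not enclosed by $A$. Go to 3 as soon as $\ell$ consecutive regressors have been found enclosed.
3. Read the remaining regressors without changing $A$. Put those not enclosed by $A$ on a waiting list.
4. Absorb all members of the waiting list, one by one.
5. Output the result of the GKM on $\mathcal K$ with the inner product $f'A^{-1}g$.

The method reports failure if step 2 needs more than $U$ absorptions, if the waiting list exceeds $V$ members, or if the final $A$ is singular.

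The stopping rule in step 2 comes from learning theory [1], and collecting the violators of a solution computed from a sample is an idea of Clarkson [3]. Here their purpose is to place all discarded members of $\mathcal S^*$ in one common ellipsoid. We first bound the number of updates, using backwards analysis [15].

**Lemma 2.** *Every absorption ends after at most $u$ updates. If the order is random and step 2 is continued to the end of the list, the expected number of absorptions is at most $um(1+\ln n)$.*

*Proof.* In step 2, let $\mathcal G$ consist of all regressors read so far. In step 4, let $\mathcal G=\mathcal K$. Let $r$ be the rank of $\mathcal G$, and let $\Delta$ be the largest squared volume of an $r$-element subset of $\mathcal G$.

Just before $f$ is absorbed, $A$ encloses $\mathcal K$. Every earlier value of $A$ is a combination of $\mathcal K$ of weight at most $W$, so it is $\preceq WA$. Hence $WA$ encloses all earlier members of $\mathcal G$. The first update of the absorption, if there is one, uses $g=f$. After it, $(2W/\varepsilon)A$ encloses all of $\mathcal G$. The column space of $A$ is then the span of $\mathcal G$, and Lemma 1(a) in this space gives
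$${\det}^+A\ge(2W/\varepsilon)^{-m}\Delta .$$

As long as the pair $(r,\Delta)$ is unchanged, the Cauchy-Binet formula gives $\det^+A\le\Delta W^r/r!\le e^W\Delta$. During this time, each further update has $g'A^+g>1$, so it multiplies $\det^+A$ by at least
$$(1+\varepsilon)(1+\varepsilon/W)^{-m}\ge(1+\varepsilon)e^{-\varepsilon/(1+\varepsilon)}\ge e^{\varepsilon^2/8}.$$
Therefore at most $u$ updates occur while $(r,\Delta)$ is constant. This proves the first claim.

Now condition on the set of the first $t$ regressors, and fix an $r$-element subset of it that attains $\Delta$. The pair $(r,\Delta)$ can change at time $t$ only if the $t$-th regressor belongs to this subset, which has probability at most $m/t$. No update precedes the first change, and each absorption in step 2 makes an update. Summation over $t$ proves the second claim. ∎

**Theorem 1.** *Let $\mathcal F$ be any list of real regressors spanning $\mathbb R^m$, in random order. The DGKM makes one pass, stores $\mathrm{poly}(m,\ln n,1/\varepsilon)$ regressors, and uses $O(nm^2)+\mathrm{poly}(m,\ln n,1/\varepsilon)$ arithmetic operations. With probability at least $1-3\varepsilon$, both of the following hold.*

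*(a) The best saturated subset of $\mathcal K$ has efficiency at least $e^{-1}/(1+\varepsilon)$.*

*(b) The output has efficiency at least $e^{-1-1/e}/(1+\varepsilon)^2$.*

*Proof.* At most $U+V$ regressors are stored. If $A^+$ and $AA^+$ are recomputed after each update, a test of enclosure costs $O(m^2)$. The resource bounds now follow from Lemma 2. We exclude three events, each of probability at most $\varepsilon$.

The first is that step 2, continued to the end, would make more than $U$ absorptions. Its probability is bounded by Lemma 2 and Markov's inequality. Outside this event, step 2 reads at most $(U+1)\ell\le\varepsilon n/m$ regressors.

The second is that step 2 ends with more than $V$ unread regressors not enclosed. If $\ell=0$, this is impossible because $n\le V$. Otherwise, condition on the past at the start, or after one of the first $U$ absorptions. If more than $V$ unread regressors are not enclosed, the probability that the next $\ell$ are all enclosed is at most $e^{-V\ell/n}\le\varepsilon/(U+1)$. Add these $U+1$ bounds.

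The third is that a member of $\mathcal S^*$ occupies one of the first $\varepsilon n/m$ positions.

Assume that none of these events occurs, and let $A_0$ be the matrix used in step 3. Each member of $\mathcal S^*$ is then in the final $\mathcal K$ or is enclosed by $A_0$. Let $\mathcal S_1=\mathcal S^*\cap\mathcal K$ and $k=m-|\mathcal S_1|$. Let $\tilde A_0$ be the compression of $A_0$ to the $k$-dimensional space $\mathcal S_1^\perp$, with determinant $1$ if $k=0$. It encloses the projections of $\mathcal S^*\setminus\mathcal S_1$, so Lemma 1(a) yields
$$\mathrm{vol}(\mathcal S^*)^2\le\mathrm{vol}(\mathcal S_1)^2\det\tilde A_0.\tag{2}$$

The matrix $\tilde A_0$ is a combination, of weight at most $W$, of the projections of $\mathcal K$. By Lemma 1(b), some $k$ of these projections have squared volume at least
$$k!\,W^{-k}\det\tilde A_0\ge m!\,W^{-m}\det\tilde A_0 .$$
Adding the corresponding regressors to $\mathcal S_1$ and using (2) proves (a).

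For (b), consider $A_1=\sum_{f\in\mathcal S_1}ff'+(k/W)A_0$, a combination of $\mathcal K$ of weight at most $m$. In the Cauchy-Binet expansion of $\det A_1$, keep only the terms that use the whole first sum. Together with (2) and the inequality $x^x\ge e^{-1/e}$, this gives
$$\det A_1\ge(k/W)^k\,\mathrm{vol}(\mathcal S_1)^2\det\tilde A_0\ge e^{-m/e}(1+\varepsilon)^{-m}\mathrm{vol}(\mathcal S^*)^2 .$$
The final $A$ encloses $\mathcal K$, so $\det A\ge\det A_1$ by Lemma 1(a). Lemma 1(b) completes the proof. ∎

With a fixed rule for choosing $g$ in (1), the sequence of stored regressors determines $A$. On integral lists, the memory is therefore also a polynomial number of bits.

### 2.3 The multiply regularized heuristic (MRH)

We turn to an arbitrary order. Suppose that earlier passes have produced a combination $B$ of stored regressors that encloses $\mathcal F$ and has weight at most $\lambda m$. In the last pass we use a mixture of regularized $D$-criteria. Such mixtures were used as surrogate objectives in online design by Eghbali, Saunderson and Fazel [6]. The coefficients below are chosen to give the sharp constant.

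Fix an integer $q\ge2$, and put $J=q^2$, $C=q(q+J)^2$ and $\rho=\lceil\lambda^{1/J}\rceil$. For $1\le j\le J$, let $g_j=C/(q+j)$ and $c_j=g_j-g_{j+1}$, where $g_{J+1}=0$. Note that $c_j\ge q$. Define
$$H(X)=\sum_{j=1}^Jc_j(X+\rho^{-j}B)^{-1}.$$

**Multiply regularized heuristic**

1. Set $X\leftarrow0$.
2. For each regressor $f$, while $f'H(X)f>1$, store $f$ and set $X\leftarrow X+ff'$.
3. Set $A\leftarrow X+\rho^{-J}B$.
4. Output the result of the GKM on the stored regressors with the inner product $f'A^{-1}g$.

**Lemma 3.** *If $\lambda$ exceeds a constant depending only on $q$, the MRH makes $O_q(m\ln\lambda)$ additions, and its output has efficiency at least $e^{-6/q}/\ln\lambda$.*

*Proof.* Change coordinates so that $B=I$, and put $\tau=\ln\rho$. A bar will denote an average over the $m$ eigenvalues $a$ of $X$. Let $\psi(a)=\sum_jc_j\ln(1+\rho^ja)$.

Consider an addition of $ff'$, and let $v_j=f'(X+\rho^{-j}I)^{-1}f$, so that $\sum_jc_jv_j>1$. By the matrix determinant lemma and Bernoulli's inequality, $m\bar\psi$ increases by
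$$\sum_jc_j\ln(1+v_j)\ge q\sum_j\ln\Big(1+\frac{c_jv_j}q\Big)\ge q\ln\Big(1+\frac1q\Big)\ge\frac q{q+1}.$$
All regressors have norm at most $1$. Hence, after $\kappa m$ additions,
$$\bar a\le\kappa\le(1+1/q)\bar\psi.\tag{3}$$
Concavity gives $\bar\psi\le g_1(J\tau+\ln(1+\kappa))$. Thus $\kappa=O_q(\tau)$ at all times, which proves the first claim.

Now consider the final $X$. For an eigenvalue $a$, let $i$ be the least index in $\{1,\dots,J-1\}$ with $a\ge\rho^{1-i}$, and let $i=J$ if there is none. Put $x=\ln\frac{q+J}{q+i}$. Keeping only the terms with $j\ge i$, we obtain
$$(a+\rho^{-J})\sum_j\frac{c_j}{a+\rho^{-j}}\ge\frac{g_i}{1+1/\rho}=\frac{g_Je^x}{1+1/\rho}.\tag{4}$$

The choice of $i$ also gives $a\le(1+a)\rho^{2-i}$, and so $1+\rho^ja\le(2+2a)\rho^{2+(j-i)_+}$. Since $\sum_jc_j\le C/q$ and $\sum_jc_j(j-i)_+=\sum_{j>i}g_j\le Cx$, it follows that
$$\psi(a)\le C\tau(x+2/q)+(C/q)\ln(2+2a).$$
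The average of the last term is $O_q(\ln\tau)$. For large $\lambda$, (3) and the inequality $y\le e^{y-1}$ therefore give
$$1+\kappa\le(1+1/q)\,C\tau(\bar x+3/q)\le C\tau e^{\bar x-1+4/q}.\tag{5}$$

The matrix $H(X)$ only decreases during the pass, so the final $H(X)^{-1}$ encloses $\mathcal F$. By Lemma 1(a) and (4),
$${\det}^{1/m}A\ge\phi(\mathcal S^*)\,{\det}^{1/m}(AH(X))\ge\phi(\mathcal S^*)\frac{g_Je^{\bar x}}{1+1/\rho}.$$
The weight of $A$ is at most $(1+\kappa)m$. Lemma 1(b) and (5) now show that the efficiency is at least
$$\frac{e^{-4/q}}{(1+1/\rho)(1+1/q)J\tau}.$$
As $\lambda\to\infty$, we have $\rho\to\infty$ and $J\tau/\ln\lambda\to1$, which proves the second claim. ∎

**Theorem 2.** *Fix $p\ge2$ and $\varepsilon>0$. There is a deterministic polynomial-time $p$-pass method that stores $O(m^2)$ regressors and, for all large $m$ and every integral $\mathcal F$ in any order, returns $\mathcal S$ with*
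$$\mathrm{eff}(\mathcal S)\ge\frac{1-\varepsilon}{\ln_{p-1}m}.$$

*Proof.* The first pass and its analysis are due to Woodruff and Yasuda [16]. Start from $B=0$, and add $ff'$ whenever $f$ is not enclosed. An addition within the column space at least doubles $\det^+B$. Each of the other $m$ additions multiplies it by the squared distance of $f$ from the column space. The product of these $m$ factors is the squared determinant of a non-singular integer matrix, so it is at least $1$. If there are $\nu$ additions, then $2^{\nu-m}\le\det B\le(4^m\nu)^m$, whence $\nu=O(m^2)$. Thus $B$ encloses $\mathcal F$ and has weight at most $\lambda m$ for an integer $\lambda=\Theta(m)$.

In each of the passes $2,\dots,p-1$, apply the same rule starting from $B/\lambda$. After $\kappa m$ additions, the new matrix $\hat B$ satisfies
$$2^\kappa\le{\det}^{1/m}(\lambda B^{-1}\hat B)\le m^{-1}\mathrm{tr}(\lambda B^{-1}\hat B)\le1+\lambda\kappa .$$
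So $\kappa=O(\ln\lambda)$. The final $\hat B$ encloses $\mathcal F$, has weight at most $(1+\kappa)m$, and replaces $B$.

After $p-1$ passes we may therefore take $\lambda=\Theta(\ln_{p-2}m)$, so that $\ln\lambda=\ln_{p-1}m+O(1)$. In the last pass, apply the MRH with $e^{-6/q}>1-\varepsilon/2$. All numbers involved are rationals of polynomial length. ∎

## 3 Limits on the attainable efficiency

In this section, a method with $s$ bits of memory has $2^s$ states. Its transitions may depend in any measurable way on the current regressor, its position, the pass number, and a free random string. The output is a function of the final state and that string. There is no bound on computing time. All the hard lists below have $\ln n\le m$.

We use two tools. First, let $y$ be uniform on the unit sphere of a $D$-dimensional space, and let $P$ project onto a fixed $a$-dimensional subspace. The moments of the beta distribution give, for integers $q\ge1$,
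$$E\|Py\|^{2q}=\prod_{l=0}^{q-1}\frac{a+2l}{D+2l}\le\Big(\frac{a+2q-2}D\Big)^q.\tag{6}$$

Second, to *round* a list means to move every entry to the nearest multiple of $1/(2m^2)$. A method receives the rounded list multiplied by $2m^2$, which does not affect efficiencies.

**Lemma 4.** *Let $\alpha,Q>0$, and call a saturated subset of the rounded list large if its volume is at least $\frac23\alpha^{m/2}Q$.*

*(a) If the original list contains an orthogonal basis of volume $Q$ with all norms at least $1$, then every saturated subset of the rounded list with efficiency at least $\alpha$ is large.*

*(b) If all sublists of the original list, of all sizes, have volume less than $\frac12\alpha^{m/2}Q$, then no subset is large.*

*Proof.* Rounding moves each vector by at most $1/(4m)$. Suppose that all subsets of some $m$ vectors have volume at most $v$. By multilinearity, their determinant changes by at most $((1+\frac1{4m})^m-1)v<v/3$. Apply this with $v=Q$ for (a), and with the largest volume of a sublist for (b). ∎

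### 3.1 Random order

In the disjointness problem, $t$ players hold subsets of $\{1,\dots,N\}$. These are either pairwise disjoint, or have one element common to all and are otherwise pairwise disjoint. Bar-Yossef, Jayram, Kumar and Sivakumar [2] proved that a randomized blackboard protocol deciding between the two cases, with a fixed error probability below $1/2$, needs $\Omega(N/t^2)$ bits. By Newman's standard argument, shared randomness saves at most $O(\ln(Nt))$ bits.

**Theorem 3.** *For every $\varepsilon>0$ there is $c>0$ with the following property. For all large $m$, no $p$-pass method with $s$ bits, $ps\le e^{cm}$, attains efficiency $1/e+\varepsilon$ with probability at least $2/3$ on every integral list in random order.*

*Proof.* Put $t=m^3$, $N=\lceil e^{2cm}\rceil$ and $n=tN$. All vectors below have norm $\sqrt m$. Using shared randomness, the players select $m$ of their number uniformly. For each $i\le N$, they also draw an independent uniformly random orthogonal basis, and assign one of its vectors to each selected player.

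Each player forms a block of $N$ vectors. If the player is selected and holds $i$, the $i$-th vector is the one assigned from the $i$-th basis. Otherwise it is an independent uniform vector. Each block is shuffled, and the blocks are concatenated.

Suppose that the sets intersect. The list then consists of a random orthogonal basis and $n-m$ independent uniform vectors. The positions of the basis are uniform, conditional on lying in $m$ different blocks. This condition has probability at least $1-1/m$. Hence the list is within total variation distance $1/m$ of a randomly ordered list satisfying Lemma 4(a) with $Q=m^{m/2}$.

Suppose that the sets are disjoint. Then all $n$ vectors are independent. Let $q=\lceil\sqrt c\,m\rceil$. Applying (6) to successive residuals shows that every fixed sublist has $E\,\mathrm{vol}^{2q}\le\prod_{a=1}^m(a+2q)^q$. There are at most $(2n)^m$ sublists of size at most $m$. By Markov's inequality, with probability at least $1-2^{-m}$, all of them have volume at most $\alpha_0^{m/2}Q$, where
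$$\alpha_0=(4n)^{1/q}\prod_{a=1}^m\Big(\frac{a+2q}m\Big)^{1/m}\longrightarrow\exp\Big(2\sqrt c+\int_0^1\ln(x+2\sqrt c)\,dx\Big)$$
as $m\to\infty$. For small $c$, this limit is less than $\alpha=1/e+\varepsilon$, so Lemma 4(b) applies for large $m$.

The players run the supposed method on the rounded list, writing its state on the blackboard after each block. Each then announces which of the output vectors occur in his or her block. They answer "intersecting" if the output is a large subset of the list. The answer is correct with probability at least $2/3-1/m$, and the protocol uses at most $t(ps+m)=o(N/t^2)$ bits. This contradicts [2]. ∎

### 3.2 Arbitrary order

The lower bounds in [10, 16] hide a useful vector among many similar ones and reveal its importance only through other data. We nest this idea $p$ times, with scales chosen to match Lemma 3.

For $z\in\{0,1\}$ and $j\ge0$, we define a distribution $\mathcal D_j^z$ on lists in $\mathbb R^{d_j}$. Let $d_0=1$, and let $\mathcal D_0^z$ give the one-element list $(z)$. Level $j\ge1$ has a number $T=T_j$ of stages and scales $\sigma_t\ge1$. Let $k=d_{j-1}$, and let $N$ be a positive integer.

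**Construction of $\mathcal D_j^z$**

1. Set $V_1\leftarrow\mathbb R^{d_j}$. Perform steps 2–5 for $t=1,\dots,T$.
2. Draw independent uniform linear isometries $O_1,\dots,O_N:\mathbb R^k\to V_t$, and a uniform "special" index $I\le N$.
3. Draw independent lists $X_1,\dots,X_N$. The special list $X_I$ follows $\mathcal D_{j-1}^z$, and the others follow the mixture $\frac12(\mathcal D_{j-1}^0+\mathcal D_{j-1}^1)$.
4. Append $\sigma_tO_1X_1,\dots,\sigma_tO_NX_N$ to the list.
5. Let $E_t$ be the range of $O_I$, and set $V_{t+1}\leftarrow V_t\cap E_t^\perp$.
6. After stage $T$, append a uniform orthonormal basis of $V_{T+1}$, multiplied by $\sigma_{T+1}$.

The parameters depend on an integer $d$ and a number $L\ge1$. At level $1$, we take
$$d_1=T_1=d,\qquad\sigma_t^2=eL\,e^{tL/d},\qquad R_1=\lceil eLe^L\rceil .$$
At level $j\ge2$, writing $R=R_{j-1}$, we take
$$T_j=12\lceil L\rceil R,\qquad d_j=(T_j+12R)k,\qquad\sigma_t^2=(2R)^{t-1},\qquad R_j=(2R)^{T_j}.$$
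By induction, a list of level $j$ has a fixed length of at most $d_jN^j$, and its squared norms are at most $R_j$.

**Lemma 5.** *Let $q\ge1$ be an integer, and let $\delta=\ln L-2qL/d-q^{-1}\ln(4Nd)$. For each $j\ge1$ there is a non-random number $Q_j$ with the following properties.*

*(a) A list from $\mathcal D_j^1$ contains an orthogonal basis of volume $Q_j$ with all norms at least $1$.*

*(b) With probability at least $1-jd_j^2N^j2^{-d}$, every sublist of a list from $\mathcal D_j^0$ has squared volume at most $Q_j^2\exp(-\delta T_1\cdots T_j)$.*

*Proof.* Let $\Sigma$ be the linear map that multiplies each $E_t$ by $\sigma_t$, and $V_{T+1}$ by $\sigma_{T+1}$. Put $Q_0=1$ and $Q_j=Q_{j-1}^T\det\Sigma$. Part (a) follows by induction, using the special lists and the vectors from step 6.

For (b), condition on all special indices and special isometries of level $j$. This fixes the spaces $V_t$ and $E_t$. The other isometries remain independent and uniform.

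Let $j=1$, and condition also on the one-element lists. The special vectors are zero. The non-zero vectors are independent, and those of stage $t$ are uniform on the sphere of radius $\sigma_t$ in $V_t$, which has dimension $d+1-t$.

Order a fixed sublist of non-zero vectors by non-increasing stage. If its $i$-th vector has stage $t$, then $V_t$ contains the first $i$ vectors. So the volume is zero unless $h=d+1-t-i\ge0$. By (6), the conditional $q$-th moment of the $i$-th squared residual is at most $b_i^q$, where
$$\sigma_t^2\,\frac{h+2q}i=\sigma_{d+1-i}^2\,e^{-hL/d}\,\frac{h+2q}i\le\sigma_{d+1-i}^2\,\frac d{eLi}\,e^{2qL/d}=:b_i .$$
Here we used $ye^{-y}\le1/e$ with $y=(h+2q)L/d$. Every $b_i$ is at least $1$, and $d!\ge(d/e)^d$. Thus a sublist of any size satisfies
$$(E\,\mathrm{vol}^{2q})^{1/q}\le\prod_{i=1}^db_i\le Q_1^2L^{-d}e^{2qL}.$$
Markov's inequality, summed over at most $(2Nd)^d$ sublists, proves (b) with failure probability at most $2^{-d}$.

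Let $j\ge2$, and let $P_t$ project onto $E_t$. Consider a vector $x$ of a non-special list of stage $t$, with isometry $O$. Since $\dim V_t\ge12Rk$, formula (6) with exponent $k$ gives $E\|P_tOx\|^{2k}\le4^{-k}$. Hence $\|P_tOx\|^2\le1/2$, except with probability $2^{-k}\le2^{-d}$. In that case,
$$\|\Sigma^{-1}\sigma_tOx\|^2\le\|P_tOx\|^2+\frac{\|x\|^2}{2R}\le1 .$$

Assume that this holds for all such $x$, and that all $T$ special lists satisfy the bound of level $j-1$. A union bound gives the stated probability. After applying $\Sigma^{-1}$, the list consists of isometric copies of the special lists and of vectors of norm at most $1$. Every sublist then has squared volume at most $Q_{j-1}^{2T}\exp(-\delta T_1\cdots T_j)$. All singular values of $\Sigma$ are at least $1$, so $\Sigma$ multiplies a volume of any dimension by at most $\det\Sigma$. ∎

Next we show that $j$ passes cannot distinguish the two distributions of level $j$. The proof adapts round elimination [13]; cf. its streaming form in [8]. Let $\mathrm{adv}_j(s)$ be the supremum of the difference between the acceptance probabilities under $\mathcal D_j^1$ and $\mathcal D_j^0$, over all $j$-pass tests with $s$ bits. Clearly $\mathrm{adv}_0=0$.

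**Lemma 6.** *For $j\ge1$, we have $\mathrm{adv}_j(s)\le T_j\big(\mathrm{adv}_{j-1}(2s)+2\sqrt{s/N}\big)$.*

*Proof.* Fix the random string of the test. Change the law of the special list from $\mathcal D_{j-1}^0$ to $\mathcal D_{j-1}^1$ one stage at a time. It suffices to bound the effect of the change at a single stage $t$.

Fix the earlier stages and the isometries of stage $t$. For each $i$, also draw and fix the continuation $Z_i$ that follows stage $t$ if $I=i$. All these objects are independent of $I$ and of the lists $X_1,\dots,X_N$ of stage $t$.

Let $S_i$ be the state after $X_i$ in the first pass, and let $\Pi=S_N$. For the moment, let all $X_i$ independently follow the mixture. Let $\mu_i$ be the conditional law of $\Pi$ given $X_{\le i}$, and let $\theta_i$ be the expected total variation distance between $\mu_i$ and $\mu_{i-1}$. By the chain rule, the conditional mutual informations of $X_i$ and $\Pi$ given $X_{<i}$ sum to at most $s\ln2$. The inequalities of Pinsker and Jensen give
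$$\frac1N\sum_i\theta_i\le\sqrt{s/N}.\tag{7}$$

Given $I=i$ and the label $z$ of the special list, the answer of the test can be generated as follows.

1. Draw $X_{<i}$ from the mixture, $X_i$ from $\mathcal D_{j-1}^z$, and $\Pi$ from $\mu_i$.
2. Draw $X_{>i}$ from the mixture, conditional on leading from $S_i$ to $\Pi$. If this event has probability zero, use fixed lists.
3. Starting from $\Pi$, finish the first pass on $Z_i$, and perform the other $j-1$ passes.

Modify this experiment by drawing $\Pi$ from $\mu_{i-1}$. The acceptance probabilities for $z=0$ and $z=1$ change by at most $2\theta_i$ in total, and $(X_{<i},\Pi)$ becomes independent of $X_i$.

The modified experiment is a $(j-1)$-pass test of $X_i$ with $2s$ bits. For $j=1$, its answer depends only on $\Pi$ and $Z_i$. For $j\ge2$, put $X_{<i}$ and $\Pi$ into the random string. They determine the states in which the first and the second pass reach $X_i$, so these two passes can be run together in one reading of $X_i$. Afterwards keep $S_i$. Together with the random string it determines $X_{>i}$, so each later pass needs just one more reading of $X_i$.

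Hence the difference for $I=i$ is at most $\mathrm{adv}_{j-1}(2s)+2\theta_i$. Average over $i$ and use (7). ∎

**Theorem 4.** *Fix $p\ge2$ and $\varepsilon>0$, and let $s=s(m)$ satisfy $\ln s\le m^{o(1)}$. For all large $m$, no $p$-pass method with $s$ bits attains efficiency*
$$\frac{1+\varepsilon}{\ln_{p-1}m}$$
*with probability at least $2/3$ on every integral list. For $p=1$ and polynomial $s$, the efficiency that can be guaranteed with this probability is $O(m^{-1}\ln m)$.*

*Proof.* Put $N=m^3s$. First let $p\ge2$. Choose a small $\eta>0$, and set $y_j=\ln_{p-j}m$ and $L=(1-4\eta)y_1$.

For large $m$, we have $R_1\le y_2^{1-3\eta}$. If $R_{j-1}\le y_j^{1-3\eta}$, then both $d_j/d_{j-1}$ and $\ln R_j$ are at most $y_j^{1-2\eta}$. For $j<p$, this in turn gives $R_j\le y_{j+1}^{1-3\eta}$. By induction, $\ln R_p\le m^{1-2\eta}$, and the ratio $K=d_p/d$, which does not depend on $d$, is at most $m^{1-2\eta}(\ln m)^p$.

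Take $d=\lfloor m/K\rfloor\ge m^\eta$ and $q=\lceil\sqrt d\,\rceil$. Then $d_p\le m$, $\delta=\ln L-o(1)$, and $T_1\cdots T_p=(1-O(1/L))m$. Consequently,
$$\alpha_0:=\exp(-\delta T_1\cdots T_p/m)=\frac{1+o(1)}L .$$
For $p=1$, take instead $d=m$, $q=\lceil\ln m\rceil$ and $L=m/q$. Then $\delta=\ln L-O(1)$, so $\alpha_0=O(m^{-1}\ln m)$.

In both cases, embed a list of level $p$ in the first $d_p$ coordinates of $\mathbb R^m$, append $e_1,\dots,e_m$, and round. The result spans $\mathbb R^m$, and it is integral after scaling because $\ln R_p=o(m)$. The appended vectors complete the orthogonal basis in Lemma 5(a), and they do not increase any volume in Lemma 5(b). The failure probability in that lemma is $o(1)$.

Suppose that a method guarantees efficiency $\alpha>4^{1/m}\alpha_0$ with probability $2/3$. Accept when its output has volume at least $\frac23\alpha^{m/2}Q_p$. By Lemmas 4 and 5, this test accepts with probability at least $2/3$ under $\mathcal D_p^1$, and at most $1/3+o(1)$ under $\mathcal D_p^0$. However, $T_1\cdots T_p\le m$, so Lemma 6 gives
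$$\mathrm{adv}_p(s)\le2pm\sqrt{2^ps/N}=o(1).$$
This is a contradiction. For $p\ge2$, it remains to choose $\eta$ with $(1-4\eta)^{-1}<1+\varepsilon$. ∎

## 4 Discussion

For randomly ordered regressors, one pass raises the guarantee $1/m$ of [9] to a constant, at the same leading cost $O(nm^2)$ for large $n$. The optimal constant is $1/e$, and further passes do not improve it. For an arbitrary order, each further pass replaces the loss factor by its logarithm. The optimal efficiencies for two and three passes are asymptotically $1/\ln m$ and $1/\ln\ln m$, and greedy polynomial-time methods attain them.

Our results concern limited access to the data; they do not raise Nikolov's constant for unrestricted access. Reaching $1/e$ in Theorem 1(a) uses an exhaustive search of the retained regressors. The best polynomial-time constant for one randomly ordered pass lies between $e^{-1-1/e}$ and $1/e$, and we leave its value open. The memory bound of the DGKM was not optimized, and we have not tested the methods numerically.
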